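# The Cost of Approximate Controllability by Finitely Many Generic Actuators for Heat Equations with Separated Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic cost of approximate controllability, in a fixed time $T$, for selfadjoint parabolic equations driven by a fixed number $N$ of scalar controls. The eigenvalues are assumed to obey Weyl's law in dimension $d\ge2$, with the usual remainder, and to be simple with at most polynomially small gaps. The actuators are either one profile whose Fourier coefficients are not too small, or small random perturbations of arbitrary profiles in a region from which the equation is null controllable at the usual cost. For the heat equation with diffusivity $\nu$ in a planar domain $\Omega$, bringing every unit initial state within $\delta$ of rest then costs $\delta^{1-1/\theta+o(1)}$, where
$$\theta=\frac2\pi\arcsin\Big(\tanh^2\frac{2\pi\nu NT}{|\Omega|}\Big).$$
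We also find the leading term of the logarithm of the cost for targets of finite smoothness, and the corresponding terms for every $d\ge3$. The spectral assumptions hold almost surely on every smooth bounded domain after an arbitrarily small random potential is added.

## 1 Introduction

A control device usually consists of a few actuators of fixed shape whose strengths vary in time. In one space dimension, a single such actuator can drive the heat equation exactly to rest [8]. In two or more dimensions, the reciprocals of the eigenvalues have a divergent sum, and no finite number of actuators can do so; see [2], and [10], [13] for related obstructions. Approximate controllability survives under a rank condition [3], but this says nothing about the size of the controls.

Berggren and Glowinski [5] met this issue when testing their spectral preconditioner on a planar heat equation with up to eight actuators. The preconditioner let them take the regularization parameter down to $10^{-12}$. They obtained a good fit to the target, with controls so large that they questioned the practical value of approximate controllability. We ask how large the controls must be.

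For controls with unlimited spatial freedom, bounds of the form $\exp(C/\delta)$ on the cost of accuracy $\delta$ are known [9], [18]. For finite-dimensional systems with few inputs, there are exponential lower bounds on the control energy [16], [17], conditioning estimates for random block Krylov matrices [6], and results on optimal actuator design [21]. Estimates for a modal truncation do not account for the excitation of the discarded modes. We know of no earlier determination of the exponents and constants obtained below.

Our assumptions are Weyl's law with remainder, polynomially separated eigenvalues, and nondegenerate or randomly perturbed actuators. Under them, the leading term of the logarithm of the cost depends on the domain only through its volume, and does not depend on where the actuators are placed.

Several ingredients are classical. For one actuator with constant coefficients and eigenvalues in arithmetic progression, the observation is a power series. The planar upper bound is then the two-constants theorem for a disc with a radial slit [14]. For general spectra we use a constrained equilibrium problem, of the kind introduced in [12], [19] and applied to conjugate gradients in [4]. Several actuators are handled with Blaschke–Potapov products, as in [2]. The main additional step is to show that $N$ randomly perturbed actuators share the work equally, even when they are confined to a small region. Its proof adapts the differentiation idea behind the Grauert–Mülich theorem [15].

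Section 2 states the results for an abstract evolution equation, and Section 3 proves them. In Section 4 we apply them to the heat equation, including a line source of the type used in [5]. An appendix verifies the gap condition for random potentials.

## 2 An Abstract Control Problem with Finitely Many Actuators

### 2.1 The Least-squares Problem

Let $H$ and $\mathcal W$ be real, separable Hilbert spaces. Let $A$ be selfadjoint and positive definite on $H$, with an orthonormal basis of eigenvectors $z_k$ and eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Put $V=D(A^{1/2})$ and let $B\in\mathcal L(\mathcal W,V')$. Given actuators $\psi_1,\dots,\psi_N\in\mathcal W$, consider
$$\frac{dy}{dt}+Ay=\sum_{j=1}^Nv_j(t)B\psi_j\quad\text{in }(0,T),\qquad y(0)=0. \tag{2.1}$$
The forward map is $\mathcal Av=y(T)$, for $v\in L^2(0,T;\mathbb R^N)$.

Let $b_k\in\mathbb R^N$ have components $(B^*z_k,\psi_j)$, and let $\hat f$ denote the Laplace transform of $f$. Then $(\mathcal Av,z_k)=b_k^T\hat f(\lambda_k)$, where $f(t)=v(T-t)$ is extended by zero. The boundedness of $B$ and the energy estimate give
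$$|b_k|^2\le C\lambda_k,\qquad \sum_k|b_k^T\hat f(\lambda_k)|^2\le C\|f\|^2\quad\text{for }f\in L^2(0,\infty;\mathbb R^N). \tag{2.2}$$

The cost of accuracy $\delta$ for a set $\mathcal Y$ of targets is
$$M(\mathcal Y,\delta)=\sup_{y\in\mathcal Y}\ \inf\{\|v\|:\|\mathcal Av-y\|\le\delta\}.$$
We study it through the regularized least-squares problem of [5], with parameter $\epsilon=e^{-2L}$:
$$\|y\|_L^2=\min_v\big(e^{-2L}\|v\|^2+\|\mathcal Av-y\|^2\big). \tag{2.3}$$
The minimum equals $(y,(I+e^{2L}\mathcal A\mathcal A^*)^{-1}y)$. Hence $\|\cdot\|_L$ is a norm, and
$$\|y\|_L=\max\{(y,z):\|z\|^2+e^{2L}\|\mathcal A^*z\|^2\le1\}. \tag{2.4}$$
We write $\|y\|_{L,T}$ when the horizon varies. This quantity is at most $\|y\|$ and is nonincreasing in $L$ and $T$.

We make three assumptions.

**(A1)** For some integer $d\ge2$, some $a>0$, and every $\eta>0$,
$$\sqrt{\lambda_k}=\Big(\frac k{Na}\Big)^{1/d}+O(k^\eta).$$
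Thus there are about $a\lambda^{d/2}$ eigenvalues per actuator below $\lambda$.

**(A2)** For some $C$ and all $k$, we have $\lambda_{k+1}-\lambda_k\ge C^{-1}k^{-C}$.

**(A3)** One of the following holds.

(a) $N=1$, no $b_k$ vanishes, and $\log(1/|b_k|)\le\lambda_k^{1/2+o(1)}$.

(b) For $0<t\le1$, the equation $y'+Ay=Bw$ can be driven from any unit state to zero in time $t$ with $\|w\|_{L^2(0,t;\mathcal W)}\le Ce^{C/t}$. The actuators are
$$\psi_j=\psi_j^0+c_0\sum_{i\ge1}i^{-1}\xi_{ij}\,\omega_i. \tag{2.5}$$
Here $\psi_j^0\in\mathcal W$ and $c_0>0$ are arbitrary, and the $\xi_{ij}$ are independent and uniform on $[-1,1]$. The $\omega_i$ are obtained from $B^*z_1,B^*z_2,\dots$ by Gram–Schmidt orthonormalization, with $\omega_i=0$ when $B^*z_i$ depends linearly on its predecessors.

In case (b), the theorems below hold almost surely, simultaneously for all $T>0$.

### 2.2 Asymptotic Formulas

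For $d=2$, define
$$\mathcal L(\lambda)=\pi a\lambda\coth\frac T{2a},\qquad \theta(S)=\frac2\pi\arcsin\Big(\tanh\frac T{2a}\,\tanh\frac S{2a}\Big).$$
For $d\ge3$, define
$$\mathcal L(\lambda)=\frac{\pi\chi^2}{2T}\lambda^{d-1},\qquad \chi=a\sqrt\pi\,\frac{\Gamma(d/2+1)}{\Gamma((d+1)/2)}.$$

**Theorem 2.1** *Assume (A1)–(A3), fix $r,S>0$, and let $\delta\to0$.*

*(i) For $\mathcal Y=\{A^{-r}y_0:\|y_0\|\le1\}$,*
$$\log M(\mathcal Y,\delta)\sim\mathcal L(\delta^{-1/r}).$$

*(ii) For $\mathcal Y=\{e^{-SA}y_0:\|y_0\|\le1\}$,*
$$\log M(\mathcal Y,\delta)\sim\begin{cases}\big(\theta(S)^{-1}-1\big)\log(1/\delta),&d=2,\\ \mathcal L\big(S^{-1}\log(1/\delta)\big),&d\ge3.\end{cases}$$

The choice $S=T$ gives the cost of bringing every unit initial state within $\delta$ of rest.

Theorem 2.1 follows from a description of (2.3) mode by mode. Let $\lambda_*$ solve $\mathcal L(\lambda_*)=L$, and put, for $x\ge0$,
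$$\phi_L(x)=\begin{cases}\displaystyle\sup_{S\ge0}\big(L\theta(S)-Sx\big),&d=2,\\ \displaystyle(d-1)\chi\int_0^{\lambda_*}(u-x)_+^{1/2}\,u^{(d-3)/2}\,du,&d\ge3.\end{cases}$$
This function is positive for $x<\lambda_*$ and vanishes for $x\ge\lambda_*$. The rescaled function $\phi_L(\lambda_*x)/\lambda_*^{d/2}$ does not depend on $L$.

**Theorem 2.2** *Assume (A1)–(A3) and fix $X>0$. As $L\to\infty$,*
$$\log\|z_k\|_L=-\phi_L(\lambda_k)+o(\lambda_*^{d/2}),$$
*uniformly for $\lambda_k\le X\lambda_*$.*

## 3 Analysis of the Least-squares Problem

Put $\alpha=d/2$ and $\rho(x)=a\alpha x^{\alpha-1}$. The letter $E$ denotes a quantity of size at most $L^{1/2+o(1)}$, uniform in indices and complex variables, which may change from line to line. Since
$$\lambda_*^\alpha\asymp\sqrt{L\lambda_*}\asymp L^{d/(2d-2)},$$
we have $E=o(\lambda_*^\alpha)$.

### 3.1 An Equilibrium Potential

We first construct the function that describes the logarithmic size of the transform of an optimal control.

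**Lemma 3.1** *For large $L$ there are $R\asymp L$, $x_*\sim\lambda_*$, and a continuous subharmonic function $\Phi$ on $\mathbb C$ with the following properties, where $\Sigma=\{iy:|y|\ge R\}$.*

*(i) $0\le\Phi(s)-T\max(0,-\operatorname{Re}s)\le L$. Moreover, $\Phi=L$ on $\Sigma$ and $\Phi=0$ on $[x_*,\infty)$.*

*(ii) The measure $\Delta\Phi/2\pi$ is carried by $\Sigma\cup[0,\infty)$. Its part $\sigma$ on $[0,\infty)$ has density at most $\min(\rho(x),C\sqrt{L/x})$, and this density equals $\rho$ on $(0,x_*)$.*

*(iii) $|\Phi(s)-\Phi(s')|\le C\sqrt{L|s-s'|}$ for $|s-s'|\le L/2$.*

*(iv) $\Phi(x)=\phi_L(x)+o(\lambda_*^\alpha)$, uniformly for $x\ge0$.*

PROOF: All square roots are principal. For parameters $R>0$ and $\beta>1$, put
$$x_*=\frac R{\sqrt{\beta^2-1}},\qquad q(t)=\frac{\rho\big(R/\sqrt{t^2-1}\big)}{\sqrt{t-1}},$$
$$g(w)=-\sqrt{1-w}\,\sqrt{\beta-w}\int_\beta^\infty\frac{q(t)\,dt}{(t-w)\sqrt{t-\beta}},\qquad\operatorname{Im}w<0.$$
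The function $q$ is decreasing. We require
$$T=\sqrt{2(\beta+1)}\int_\beta^\infty\frac{q(t)\,dt}{(t+1)\sqrt{t-\beta}},\qquad \frac{4L}{\pi R}=\sqrt{2(\beta-1)}\int_\beta^\infty\frac{q(t)\,dt}{(t-1)\sqrt{t-\beta}}. \tag{3.1}$$

*The parameters.* For $d=2$, taking $\sqrt{(t-\beta)/(t-1)}$ as integration variable gives
$$g(w)=-2a\operatorname{arsinh}\sqrt{\frac{1-w}{\beta-1}}. \tag{3.2}$$
With $\tau=T/(2a)$, equations (3.1) become $\beta-1=2/\sinh^2\tau$ and $L=\frac\pi2aR\sinh\tau$. It follows that $x_*=\lambda_*$.

For $d\ge3$, the first equation determines $R$ continuously from $\beta$, because $q$ is proportional to $R^{\alpha-1}$. For $u\ge1$, the ratio $q(\beta u)/q(\beta)$ is at most $u^{1/2-\alpha}$ and tends to it as $\beta\to\infty$. Let $B_\alpha$ be the beta integral $\mathrm B(\alpha,\frac12)$, so that $\chi=a\alpha B_\alpha$. Dominated convergence gives
$$q(\beta)\to\frac T{\sqrt2B_\alpha},\qquad L\sim\frac{\pi RT}4.$$
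Since $q(\beta)^2=\rho(x_*)^2/(\beta-1)$ and $R\sim\beta x_*$, we get $x_*\to\infty$ and $L\sim\mathcal L(x_*)$. Every large $L$ is therefore attained, with $\beta\to\infty$ as $L\to\infty$.

In both cases $R\asymp L$ and $q(\beta)=O(1)$.

*The potential.* The map $w(s)=\sqrt{s^2+R^2}/s$ takes the upper half-plane, slit along $\Sigma$, onto the lower half-plane. Indeed, $s=R\sinh\zeta$ gives $w=\coth\zeta$. Define
$$\Phi(s)=\operatorname{Re}\int_{x_*}^sg(w(s'))\,ds',\qquad\Phi(\bar s)=\Phi(s).$$
The integrand is locally bounded up to the boundary, except for at most a logarithmic singularity at $s=0$. The argument of $\sqrt{1-w}\sqrt{\beta-w}/(t-w)$ lies in $(0,\pi)$. Hence $\operatorname{Im}g<0$, and $\Phi$ increases with $|\operatorname{Im}s|$.

The identity
$$\int_\beta^\infty\frac{dt}{(t-w)\sqrt{t-\beta}}=\frac\pi{\sqrt{\beta-w}}$$
and the Plemelj formula give the following boundary values.

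- For $w<1$, which corresponds to the negative axis and the two sides of the slit, $g$ is real and increasing, with $g(-1)=-T$ and $g(1)=0$.
- For $1<w<\beta$, that is, $s>x_*$, $g$ is purely imaginary and $0<-\operatorname{Im}g\le\pi q(\beta)\sqrt{w-1}\le\pi\rho(x_*)$.
- For $w>\beta$, that is, $0<s<x_*$, we have $\operatorname{Im}g=-\pi\rho(s)$ and
$$\operatorname{Re}g=\sqrt{(w-1)(w-\beta)}\int_\beta^\infty\frac{q(t)-q(w)}{(t-w)\sqrt{t-\beta}}\,dt<0.$$

Thus $\Phi$ is constant on $\Sigma$, continuous on $\mathbb C$, harmonic across the negative axis, positive on $[0,x_*)$, and zero on $[x_*,\infty)$. On $\Sigma$, the density of $\Delta\Phi/2\pi$ is $(g(w)-g(-w))/2\pi$ with $0<w<1$, which lies in $[0,T/2\pi]$. On the positive axis it is $-\operatorname{Im}g/\pi\le q(\beta)\sqrt{w-1}$, and $w-1\le R/x$. This proves subharmonicity and (ii).

At infinity in the first quadrant, (3.1) gives $g=-2iL/(\pi s)+O(|s|^{-3})$. Hence $\Phi=(2L/\pi)\arg s+o(1)$ there, and $\Phi=L$ on $\Sigma$. Monotonicity in $|\operatorname{Im}s|$ gives $0\le\Phi\le L$ for $\operatorname{Re}s\ge0$. In the second quadrant, $g=-T+O(|s|^{-2})$, so $\Phi+T\operatorname{Re}s\to L$. The maximum principle in the left half-plane completes the proof of (i).

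For (iii), restrict $\Delta\Phi/2\pi$ to the disc of radius $L$ about $s$. The restriction has mass at most $C\sqrt{Lh}$ in each disc of radius $h$. Summation over dyadic annuli shows that its logarithmic potential satisfies (iii). By (i), the harmonic remainder has oscillation $O(L)$, and hence gradient $O(1)$ in the disc of half the radius.

*The limit for $d=2$.* On $(0,x_*)$, formula (3.2) gives $\Phi'(x)=-2au$, where $\cosh^2u=(w-1)/(\beta-1)$. Solving for $x$ yields
$$x=\frac L{\pi a}\,\frac{\sinh\tau}{\cosh u\sqrt{\cosh^2u+\sinh^2\tau}}=L\theta'(2au).$$
Therefore $\Phi$ is convex on $[0,\infty)$, and $\Phi(x)+Sx$ is minimal at $x=L\theta'(S)$. Integration in $S$ gives
$$\min_{x\ge0}\big(\Phi(x)+Sx\big)=L\theta(S). \tag{3.3}$$
By Legendre duality, $\Phi=\phi_L$ on $[0,\infty)$.

*The limit for $d\ge3$.* Substitute $t=\beta/x$ in the definition of $g$. Locally uniformly for $\operatorname{Im}s>0$,
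$$\frac{g(w(x_*s))}{x_*^{\alpha-1}}\to-a\alpha\sqrt{1-s}\int_0^1\frac{x^{\alpha-1}\,dx}{(x-s)\sqrt{1-x}}=-\frac{d-1}2\,\chi\int_0^1\frac{u^{\alpha-3/2}\,du}{\sqrt{u-s}}.$$
The equality follows by Fubini's theorem from
$$x^{\alpha-1}=\frac{(d-1)B_\alpha}{2\pi}\int_0^x\frac{u^{\alpha-3/2}\,du}{\sqrt{x-u}},\qquad\int_u^1\frac{dx}{(x-s)\sqrt{(1-x)(x-u)}}=\frac\pi{\sqrt{1-s}\sqrt{u-s}}.$$
By (iii), the functions $\Phi(x_*s)/x_*^\alpha$ are equicontinuous, and they vanish at $s=1$. They therefore converge, uniformly on compact sets, to
$$(d-1)\chi\operatorname{Re}\int_0^1\sqrt{u-s}\;u^{\alpha-3/2}\,du.$$
This gives (iv). □

### 3.2 Sharing the Modes Among the Actuators

We shall use the fact that a bounded rational function cannot vary rapidly on a large set.

**Lemma 3.2** *Let $Q(t)$ be an $n$-by-$n$ matrix of rational functions of degree at most $m$, with $\|Q(t)\|\le1$ on a real interval. Then the integral of $\|Q'\|$ over that interval is at most $8mn^2$.*

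PROOF: The real and imaginary parts of each entry have degree at most $2m$ and values in $[-1,1]$. Unless constant, each takes every value at most $2m$ times, so its total variation is at most $4m$. □

Let $\Lambda$ be large, and let $\mathcal I$ be a nonrandom set of indices $l$ with $\lambda_l\le\Lambda$. Define
$$\mu_l=\lambda_l+\Lambda,\qquad W=\Big[\frac{b_k^Tb_l}{\mu_k+\mu_l}\Big]_{k,l\in\mathcal I},\qquad\Delta_k=\prod_{l\in\mathcal I\setminus\{k\}}\Big|\frac{\mu_k+\mu_l}{\mu_k-\mu_l}\Big|^{1/N}.$$
The exponent $1/N$ in the next estimate is the source of the dependence on $N$ in our results.

**Lemma 3.3** *The matrix $W$ is invertible, and*
$$(W^{-1})_{kk}^{1/2}\le\Delta_k\exp(\Lambda^{1/2+o(1)})\qquad\text{for all }k\in\mathcal I.$$
*In case (b), this holds with probability at least $1-\Lambda^{-2}$.*

PROOF: Define $K:L^2(0,\infty;\mathbb R^N)\to\mathbb R^{\mathcal I}$ by $(Kf)_l=b_l^T\hat f(\mu_l)$. Since $W=KK^*$, it suffices to solve $Kh=e_k$ with $\|h\|$ bounded as stated.

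*An input that excites no other mode in $\mathcal I$.* Start with the $N$-by-$N$ matrix $P(s)=I$ and treat the indices $l\in\mathcal I\setminus\{k\}$ in turn. Choose a real unit vector $e$ such that $P(\mu_l)^Tb_l\in\mathbb Re$, and multiply $P$ on the right by
$$I-ee^T+\frac{s-\mu_l}{s+\mu_l}ee^T.$$
The final product is unitary on the imaginary axis and satisfies $b_l^TP(\mu_l)=0$ for $l\ne k$. Also $|\det P(\mu_k)|=\Delta_k^{-N}$, so there is a real unit vector $x$ with $|P(\mu_k)x|\ge1/\Delta_k$.

Define $f$ by $\hat f(s)=\sqrt{2\mu_k}\,P(s)x/(s+\mu_k)$. Then $\|f\|=1$, $Kf=t_0e_k$ for some $t_0\in\mathbb R$, and some component $j$ satisfies
$$|\hat f_j(\mu_k)|\ge\varkappa:=\frac1{\Delta_k\sqrt{4N\Lambda}}.$$
In case (a), $|t_0|\ge\varkappa|b_k|$, and $h=f/t_0$ suffices. We now assume (b).

*An unrestricted control.* Let $p=O(\Lambda^\alpha)$ be the number of eigenvalues up to $\Lambda$. Null controllability in time $\eta=\Lambda^{-1/2}$ gives a function $w$ on $(0,\eta)$ with
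$$\int_0^\eta e^{-tA}Bw(t)\,dt=e^{-\eta\lambda_k}z_k,\qquad\|w\|\le Ce^{C\sqrt\Lambda}.$$
Put $w_i(t)=e^{\Lambda t+\eta\lambda_k}(w(t),\omega_i)$, extended by zero. For $l\in\mathcal I$ and a suitable $C$,
$$\sum_{i\le p}\hat w_i(\mu_l)(B^*z_l,\omega_i)=\delta_{kl},\qquad\sum_{i\le p}\frac i{c_0}\|w_i\|_{L^1}\le Z:=e^{C\sqrt\Lambda}. \tag{3.4}$$

*Differentiation with respect to the actuators.* Put $Y=C_1p^5\Lambda^2$ and $\gamma=\varkappa/(4YZ)$, with $C_1$ fixed below. These numbers are not random. Define
$$\widetilde K(h,t)=Kh-\gamma te_k,$$
and let $\Pi$ be the orthogonal projector onto $(\ker\widetilde K)^\perp$. Its range lies in the fixed space $(\operatorname{span}\{e^{-\mu_lt}\})^N\times\mathbb R$, of dimension at most $Np+1$.

The operator $\widetilde K$ is affine in the variables $\xi_{ij}$, $i\le p$, and does not depend on the others. Outside a null set its rank is maximal and $\Pi$ is smooth. Along almost every coordinate line, $\Pi=K_0^*(K_0K_0^*)^{-1}K_0$ for a fixed selection $K_0$ of rows of $\widetilde K$, except at finitely many points. The entries of $\Pi$ are thus rational of degree at most $2p$.

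By Lemma 3.2, the expectation of $\|\partial\Pi/\partial\xi_{ij}\|$ is at most $Cp^3$. There are at most $Np^2$ triples $(k,i,j)$. For $C_1$ large, Markov's inequality shows that all these derivatives have norm at most $Y$ with probability at least $1-\Lambda^{-2}$. Assume that this event occurs.

If $|t_0|\ge\gamma$, take $h=f/t_0$. Otherwise $(f,t_0/\gamma)$ lies in $\ker\widetilde K$ and has norm at most $2$. Set
$$(f^i,t^i)=\frac{\partial\Pi}{\partial\xi_{ij}}(f,t_0/\gamma),$$
which has norm at most $2Y$. Differentiating $\widetilde K=\widetilde K\Pi$ and applying the result to $(f,t_0/\gamma)$ gives
$$(Kf^i)_l=\frac{c_0}i(B^*z_l,\omega_i)\hat f_j(\mu_l)+\gamma t^i\delta_{kl}.$$
By (3.4), the function $h_0=\sum_{i\le p}(i/c_0)\,w_i*f^i$ satisfies $\|h_0\|\le2YZ$ and
$$Kh_0=\big(\hat f_j(\mu_k)+t'\big)e_k,\qquad|t'|\le2\gamma YZ=\varkappa/2.$$
In either case, $Kh=e_k$ has a solution with $\|h\|\le4YZ/\varkappa$. □

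### 3.3 A Matrix Interpolation Function

In this subsection and in Lemma 3.5, $T$ is rational, $L$ is a large integer, and $\Lambda=L\log L$.

We select modes distributed like $N\sigma$. Put $x_l=(l/(Na))^{2/d}$ for $l\ge0$. Let $\mathcal I$ consist of those $l$ with $\lambda_l\le\Lambda-1$ for which
$$\lambda_l\le x_*\qquad\text{or}\qquad\lfloor N\sigma[0,x_l]\rfloor>\lfloor N\sigma[0,x_{l-1}]\rfloor.$$
By Lemma 3.1(ii), $N\sigma[x_{l-1},x_l]\le1$. The second rule therefore selects exactly $\lfloor N\sigma[0,x_l]\rfloor$ of the first $l$ indices, including all those with $x_l\le x_*$. By (A1), the first rule adds at most $x_*^{(d-1)/2}L^{o(1)}\le E$ indices. If $x\le\Lambda$ and $\lambda_l\le x<\lambda_{l+1}$, then
$$|\sigma[0,x]-\sigma[0,x_l]|\le C\sqrt L\,|\sqrt x-\sqrt{x_l}|\le E.$$
Consequently,
$$\big|\#\{l\in\mathcal I:\lambda_l\le x\}-N\sigma[0,x]\big|\le E,\qquad0\le x\le\Lambda. \tag{3.5}$$
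In case (b), the Borel–Cantelli lemma shows that, almost surely, the conclusion of Lemma 3.3 holds for these sets for every rational $T$ and all sufficiently large integers $L$.

Define
$$\ell(s,x)=\log\Big|\frac{s+x+2\Lambda}{s-x}\Big|,\qquad G(s)=\int_0^\Lambda\ell(s,x)\,d\sigma(x).$$
As in Lemma 3.1(iii), $G$ has oscillation $O(\sqrt L)$ on unit discs. By (A2), we can choose $r_0=L^{-C}$ so that the eigenvalues up to $\Lambda-1$ are more than $3r_0$ apart. Call $s$ *regular* if $\operatorname{Re}s\ge-\Lambda$ and $s$ is at distance at least $r_0$ from all of them. Then
$$\Big|\frac1N\sum_{l\in\mathcal I}\ell(s,\lambda_l)-G(s)\Big|\le E\ \text{ for regular }s,\qquad|\log\Delta_k-G(\lambda_k)|\le E. \tag{3.6}$$
To see this, note that $\ell(s,\cdot)$ is nonnegative and that its superlevel sets are intervals. Apply (3.5) to these intervals and integrate over the levels up to $\log(1+4\Lambda/r_0)=O(\log L)$. No term of either sum exceeds that level, and the higher levels contribute $O(\sqrt{Lr_0})$ to $G$.

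Let $\mathbf B$ be the matrix with rows $b_l^T$, $l\in\mathcal I$, and let $D=\operatorname{diag}(\mu_l)$. Define
$$\Psi(s)=I+\mathbf B^TW^{-1}(s+\Lambda-D)^{-1}\mathbf B=I+\sum_{l\in\mathcal I}\frac{c_lb_l^T}{s-\lambda_l},\qquad c_l=\mathbf B^TW^{-1}e_l.$$

**Lemma 3.4** *The matrix $\Theta=\Psi^{-1}$ is holomorphic for $\operatorname{Re}s\ge-\Lambda$, and there $\|\Theta(s)\|\le e^{-G(s)+E}$. At regular points, $\|\Psi(s)\|\le e^{G(s)+E}$. For $l\in\mathcal I$,*
$$|c_l|\le e^{G(\lambda_l)+E},\quad b_l^T\Theta(\lambda_l)=0,\quad\Theta(\lambda_l)c_l=0,\quad b_l^T\Theta'(\lambda_l)c_l=1. \tag{3.7}$$

PROOF: The Lyapunov equation $DW+WD=\mathbf B\mathbf B^T$ gives $|c_l|^2=2\mu_l(W^{-1})_{ll}$. The bound on $c_l$ thus follows from Lemma 3.3 and (3.6). With $X(s)=(s+\Lambda-D)^{-1}\mathbf B$, the same equation gives
$$\Psi^*\Psi=I+2(\operatorname{Re}s+\Lambda)X^*W^{-1}X,\qquad\det\Psi=\frac{\det(s+\Lambda+WDW^{-1})}{\det(s+\Lambda-D)}=\prod_{l\in\mathcal I}\frac{s+\lambda_l+2\Lambda}{s-\lambda_l}.$$
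Hence $\Psi$ is unitary on $\operatorname{Re}s=-\Lambda$, and $\|\Theta\|\le1$ to the right of this line. The singularities of $\Theta$ there are removable. The identities in (3.7) follow by letting $s\to\lambda_l$ in $\Psi\Theta=\Theta\Psi=I$ and $\Psi\Theta c_l=c_l$.

Let $f$ be the scalar product of the factors $(s-\lambda_l)/(s+\lambda_l+2\Lambda)$ over every $N$th element of $\mathcal I$. The proof of (3.6) gives $|\log|f|+G|\le E$ at regular points. By the maximum principle on the small discs, $|f(\lambda_l)|\le e^{-G(\lambda_l)+E}$. The residues of $f\Psi$ are therefore at most $e^E$ in norm.

Subtracting the principal parts and applying the maximum principle in the half-plane gives $\|f\Psi\|\le e^E$ at regular points. This is the bound on $\Psi$. Finally,
$$\|\Theta\|\le\|\Psi\|^{N-1}/|\det\Psi|\le e^{-G+E}$$
at regular points, by (3.6), and the maximum principle extends this bound into the small discs. □

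### 3.4 Estimates for a Single Mode

**Lemma 3.5** *Fix $T'>T$ and put $L'=L-2R/\log L$. For $\lambda_k\le\Lambda-1$,*
$$\log\|z_k\|_{L,T'}\le-\Phi(\lambda_k)+E,\qquad\log\|z_k\|_{L',T}\ge-\Phi(\lambda_k)-\frac{2\lambda_k}{\log L}-E.$$

PROOF: *Upper bound.* If $\lambda_k>x_*$, the zero control suffices. Let $\lambda_k\le x_*$, so that $k\in\mathcal I$.

The function $\varphi=\Phi+G$ is subharmonic on $\operatorname{Re}s>-3\Lambda/2$. By Hörmander's theorem [11, Theorem 4.4.2], the equation $\bar\partial u=f$ has a solution there with
$$\int|u|^2e^{-2\varphi}(1+|s-\lambda_k|^2)^{-2}\le\int|f|^2e^{-2\varphi}.$$
Take $f=\bar\partial\vartheta/(s-\lambda_k)$, where $\vartheta$ is a fixed smooth cutoff, translated to the unit disc about $\lambda_k$ and equal to one near its center. Then $m=\vartheta-(s-\lambda_k)u$ is holomorphic and $m(\lambda_k)=1$. Since $\varphi$ has oscillation $O(\sqrt L)$ on unit discs, the mean value inequality gives
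$$|m(s)|\le(1+|s-\lambda_k|)^3e^{\varphi(s)-\varphi(\lambda_k)+E},\qquad\operatorname{Re}s\ge-\Lambda.$$

Define
$$F(s)=m(s)\,\frac{\Theta(s)c_k}{s-\lambda_k}\Big(\frac{\lambda_k+2\Lambda}{s+2\Lambda}\Big)^{d+4}.$$
By Lemma 3.4, $F$ is holomorphic, $b_l^TF(\lambda_l)=\delta_{kl}$ for $l\in\mathcal I$, and
$$|F(s)|\le e^{\Phi(s)-\Phi(\lambda_k)+E}\,|s+2\Lambda|^{-d-1},\qquad\operatorname{Re}s\ge-\Lambda.$$
For $l\notin\mathcal I$ we have $\Phi(\lambda_l)=0$. By (2.2) and (A1), the sequence $b_l^TF(\lambda_l)-\delta_{kl}$ thus has $\ell^2$ norm at most $e^{-\Phi(\lambda_k)+E}$.

The Paley–Wiener theorem and Lemma 3.1(i) give $F=\hat h$, with
$$\|h\|\le e^{L-\Phi(\lambda_k)+E},\qquad\|e^{\Lambda t}h\|\le e^{L+T\Lambda-\Phi(\lambda_k)+E}.$$
For large $L$ we have $(T'-T)\Lambda\ge L$, so the part of $h$ beyond $T'$ has norm at most $e^{-\Phi(\lambda_k)+E}$. By (2.2), the control $v(t)=\operatorname{Re}h(T'-t)$ gives the upper bound.

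*Lower bound.* Put $J=\|z_k\|_{L',T}$, let $v$ be the minimizer, and let $F$ be the transform of $v(T-t)/J$. Then
$$|F(s)|\le\sqrt T\,e^{L'+T\max(0,-\operatorname{Re}s)},\qquad|b_l^TF(\lambda_l)-\delta_{kl}/J|\le1.$$
Work in the simply connected domain $\mathcal D=\{|\operatorname{Re}s|<\Lambda\}\setminus\Sigma$, and put
$$\Xi(s)=\frac2{\log L}\operatorname{Re}\big(\sqrt{s^2+R^2}-R\big).$$
This function is harmonic in $\mathcal D$, nonnegative on the real axis, and at most $2|s|/\log L$. It equals $L'-L$ on $\Sigma$. It is at least $L$ on $|\operatorname{Re}s|=\Lambda$, because $\operatorname{Re}\sqrt{s^2+R^2}\ge|\operatorname{Re}s|$. Lemma 3.1(i) now gives
$$|F|\le\sqrt T\,e^{\Phi+\Xi}\quad\text{on }\partial\mathcal D. \tag{3.8}$$

The function $\Phi+G+\Xi$ is harmonic in $\mathcal D$, so it is the real part of a holomorphic function $\zeta$. Consider
$$Q(s)=e^{-\zeta(s)}\,\frac{s-\lambda_k}{s+\lambda_k+2\Lambda}\,\Psi(s)F(s).$$
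Its only possible poles are the $\lambda_l$ with $l\in\mathcal I\setminus\{k\}$. Their residues are at most $e^{-G(\lambda_l)}|c_l|\le e^E$ in norm. Moreover, $Q$ is bounded at infinity, and $|Q|\le e^E$ on $\partial\mathcal D$ by (3.8) and Lemma 3.4.

After subtracting the principal parts, the maximum principle gives $|Q|\le e^E$ at the regular points of $\mathcal D$. Multiplying by $\Theta$, we obtain $|F|\le e^{\Phi+\Xi+E}$ on the circle $|s-\lambda_k|=r_0$. Hence
$$1/J\le1+|b_k|\,|F(\lambda_k)|\le\exp\big(\Phi(\lambda_k)+2\lambda_k/\log L+E\big).\qquad\square$$

PROOF OF THEOREM 2.2: Let $T$ and $L$ be arbitrary, and choose rational $T_-<T<T_+$. For the upper bound, apply Lemma 3.5 with the potential constructed for $T_-$ and $\lfloor L\rfloor$. For the lower bound, use the potential for $T_+$ and an integer $L_1\sim L$ with $L_1'\ge L$. Monotonicity of the norms and Lemma 3.1(iv) give the two bounds, with $T_-$ and $T_+$ in the formula for $\phi_L$. The rescaled profiles depend continuously on the horizon, so we may let $T_\pm\to T$. □

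### 3.5 From Single Modes to Sets of Targets

Let $H_\lambda$ be the span of the eigenvectors with eigenvalue at most $\lambda$. The next lemma shows that $\lambda_*$ is a sharp threshold for what controls of norm $e^L$ can resolve.

**Lemma 3.6** *Fix $\kappa>1$ and let $L\to\infty$.*

*(i) For some $c>0$, every $y\in H_{\lambda_*/\kappa}$ satisfies $\|y\|_L\le e^{-c\lambda_*^\alpha}\|y\|$.*

*(ii) There is a unit vector $y\in H_{\kappa\lambda_*}$ such that $\|\mathcal Av-y\|\ge1-o(1)$ whenever $\|v\|\le e^L$.*

PROOF: Part (i) follows by summing Theorem 2.2 over polynomially many modes.

For (ii), put $\lambda'=\kappa\lambda_*$, and choose $C_2$ with $\lambda'\le C_2L$. Choose $k$ with $\lambda_k\sim\sqrt\kappa\,\lambda_*$. Fix $\eta>0$ so small that $\lambda_k$ exceeds the threshold belonging to the horizon $T+\eta$ and to $L_1=(1+(C_2+2)\eta)L$. Theorem 2.2 and (2.4) give a vector $z$ with
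$$\|z\|\le1,\qquad\|\mathcal A_{T+\eta}^*z\|\le e^{-L_1},\qquad(z,z_k)\ge e^{-o(\lambda_*^\alpha)}.$$

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n=\lceil\eta L\rceil$, and put
$$\tilde z=\mathsf T_n\big(e^{\eta(\lambda'-A)/n}\big)z.$$
This is a combination of vectors $e^{-tA}z$ with $0\le t\le\eta$, and the absolute values of its coefficients sum to at most $3^ne^{\eta\lambda'}$. Since $\|\mathcal A_T^*e^{-tA}z\|\le\|\mathcal A^*_{T+\eta}z\|$, we get $\|\mathcal A_T^*\tilde z\|\le e^{-L}$.

Let $\tilde y$ be the projection of $\tilde z$ onto $H_{\lambda'}$. Since $|\mathsf T_n|\le1$ on $[0,1]$, we have $\|\tilde z-\tilde y\|\le1$. Also $\mathsf T_n(e^x)\ge\frac12e^{n\sqrt{2x}}$ for $x\ge0$, so
$$\|\tilde y\|\ge\tfrac12\exp\big(\eta\sqrt{2L(\lambda'-\lambda_k)}-o(\lambda_*^\alpha)\big)\to\infty.$$
For $y=\tilde y/\|\tilde y\|$ and $\|v\|\le e^L$, it follows that
$$\|y-\mathcal Av\|\ge\frac{(y-\mathcal Av,\tilde z)}{\|\tilde z\|}\ge\frac{\|\tilde y\|-1}{\|\tilde y\|+1}\to1.\qquad\square$$

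PROOF OF THEOREM 2.1: We first treat (i), together with (ii) for $d\ge3$. Write $\mathcal Y=\{f(A)y_0:\|y_0\|\le1\}$, and define $\lambda_\delta$ by $f(\lambda_\delta)=\delta$. Fix $\kappa>1$.

Choose $L$ with $\lambda_*=\kappa^2\lambda_\delta$, and apply Lemma 3.6(i) to the projection of a target onto $H_{\kappa\lambda_\delta}$. For small $\delta$, a control of norm at most $e^L$ leaves an error of at most
$$f(\kappa\lambda_\delta)+Ce^{-c\lambda_*^\alpha}\le\delta.$$
Thus $\log M\le\mathcal L(\kappa^2\lambda_\delta)$.

Next choose $L$ with $\lambda_*=\lambda_\delta/\kappa^2$, and take $y$ from Lemma 3.6(ii). The target $f(\lambda_\delta/\kappa)y$ lies in $\mathcal Y$, and for small $\delta$ no control of norm at most $\delta e^L$ comes within $\delta$ of it. In these cases $\log(1/\delta)=o(L)$, so $\log M\ge(1-o(1))\mathcal L(\lambda_\delta/\kappa^2)$. Now let $\kappa\to1$.

It remains to prove (ii) for $d=2$. The number $J(L)=\sup_{y\in\mathcal Y}\|y\|_L$ lies between the maximum and the sum of the numbers $e^{-S\lambda_k}\|z_k\|_L$. The terms with $\lambda_k>2L/S$ sum to at most $e^{-L}$ for large $L$, and the points $\lambda_k/L$ become dense in each bounded interval of $[0,\infty)$. Theorem 2.2 and (3.3) therefore give
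$$J(L)=e^{-\theta(S)L+o(L)}. \tag{3.9}$$
If $J(L)\le\delta$, the minimizers in (2.3) show that $M\le\delta e^L$. If $J(L)\ge2\delta$, the inequality $J(L)\le e^{-L}M+\delta$ shows that $M\ge\delta e^L$. By (3.9), each condition can be met with $L\sim\theta(S)^{-1}\log(1/\delta)$. □

**Remark 3.1** For $d=2$, (2.4) and (3.9) also give the critical Hölder exponent for recovering a state from $N$ sensors. Under (A1)–(A3), the inequality
$$\|e^{-SA}z\|\le C\|\mathcal A^*z\|^\vartheta\|z\|^{1-\vartheta},\qquad z\in H,$$
holds for $0<\vartheta<\theta(S)$ and fails for $\theta(S)<\vartheta\le1$.

## 4 Application to the Heat Equation

### 4.1 Actuators in an Open Set

Let $\Omega\subset\mathbb R^d$ be smooth, bounded and connected. Let $A=-\nu\Delta+U$ with Dirichlet conditions, where $U\ge0$ is bounded. Let $B$ be extension by zero from $\mathcal W=L^2(\Omega_c)$, for any nonempty open $\Omega_c\subset\Omega$.

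The eigenvalue counting function of the Dirichlet Laplacian obeys Weyl's law with remainder $O(\lambda^{(d-1)/2})$ [20], and $U$ moves each eigenvalue by a bounded amount. Thus (A1) holds with
$$Na=\frac{|\Omega|}{(4\pi\nu)^{d/2}\,\Gamma(d/2+1)}.$$
The equation is null controllable from $\Omega_c$ at cost $Ce^{C/t}$ [9]. Theorem A.1 shows that (A2) holds almost surely for a random $U$ of arbitrarily small amplitude.

Let $M_0(\delta)$ be the cost of bringing every unit initial state within $\delta$ of rest. Let $M_1(\delta)$ be the cost for the targets $y\in H_0^1(\Omega)$ with $\int_\Omega(|\nabla y|^2+\nu^{-1}Uy^2)\le1$. Theorem 2.1 gives the following.

**Corollary 4.1** *Assume (A2), and let the $N$ actuators be given by (2.5). Almost surely, for $d=2$ and $\tau=2\pi\nu NT/|\Omega|$,*
$$\log M_0(\delta)\sim\Big(\frac\pi{2\arcsin(\tanh^2\tau)}-1\Big)\log\frac1\delta,\qquad\log M_1(\delta)\sim\frac{|\Omega|\coth\tau}{4N\delta^2},$$
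*and for $d=3$,*
$$\log M_0(\delta)\sim\frac{|\Omega|^2}{128\pi N^2(\nu T)^3}\log^2\frac1\delta,\qquad\log M_1(\delta)\sim\frac{|\Omega|^2}{128\pi N^2\nu T\delta^4}.$$

Table 1 evaluates the planar formulas at the parameter values used in [5].

| $N$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $\lim\log M_0/\log(1/\delta)$ | 3.98 | 0.94 | 0.17 | 0.012 |
| $\lim\delta^2\log M_1$ | 0.90 | 0.29 | 0.13 | 0.063 |

Table 1: The constants of Corollary 4.1 for $|\Omega|=2$, $\nu=1/5$, $T=1$.

### 4.2 A Line Source in a Rectangle

The next example involves no randomness. Let $\Omega=(0,\ell)\times(0,1)$ and $A=-\nu\Delta$, with Neumann conditions on the vertical sides and Dirichlet conditions on the horizontal sides. As in [5], the control is a source on the line $x_1=x_c$ that is constant on each of $N\ge2$ equal segments. Assume that $\ell^2$ and $x_c/\ell$ are irrational and not Liouville numbers.

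The eigenfunctions are $\cos(n\pi x_1/\ell)\sin(m\pi x_2)$, with eigenvalues $\nu\pi^2(n^2/\ell^2+m^2)$. The integral of such a function over the $i$th segment is
$$\frac2{m\pi}\cos\frac{n\pi x_c}\ell\;\sin\frac{m\pi}{2N}\;\sin\frac{m\pi(2i-1)}{2N}.$$
The modes with $2N\mid m$ are not excited. On their orthogonal complement, the discrete sine transform splits the problem into $N$ scalar problems, the $j$th containing the modes with $m\equiv\pm j\pmod{2N}$.

Counting lattice points gives (A1) for each scalar problem, with $a=|\Omega|/(4\pi\nu N)$ for $j<N$ and half this value for $j=N$. The assumption on $\ell^2$ gives (A2), and that on $x_c/\ell$ gives (A3)(a). For the target sets of Theorem 2.1, the cost of an orthogonal sum is the largest of the separate costs. Hence the planar formulas of Corollary 4.1 hold for data orthogonal to the unexcited modes, with $V$ in place of $H_0^1(\Omega)$.

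## 5 Summary and Conclusions

Under (A1)–(A3), the logarithm of the cost of approximate controllability has an explicit leading term, determined by the horizon and by the density of eigenvalues per actuator. For the planar heat equation, the least-squares problem with parameter $\epsilon$ fully resolves the first
$$\Big(\frac N{2\pi}\tanh\frac{2\pi\nu NT}{|\Omega|}+o(1)\Big)\log\frac1\epsilon$$
modes, in the sense of Lemma 3.6. Approaching rest has a polynomial cost, whose exponent falls quickly with $NT$. Approaching a general target of unit energy has a cost exponential in $\delta^{-2}$, and no fixed horizon brings the coefficient below $|\Omega|/(4N)$. This quantifies the reservation about approximate controllability expressed in [5].

The results have limitations. The gap condition excludes multiple eigenvalues, and hence the particular rectangle $\ell=2$ used in [5]. For $N\ge2$, prescribed actuators are covered only after a random perturbation, or when the problem decouples as in Section 4.2. The formulas are not asserted for optimally designed actuators, and the error terms are not claimed to be uniform in $N$ or $T$.

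## Appendix

### Eigenvalue Gaps for a Random Potential

Generic simplicity of the spectrum is classical [1], and level spacing for continuum random operators is studied in [7]. We give a direct proof of the estimate needed here.

For $c_0>0$, let
$$U=c_0\sum_Qh_Q\,\xi_Q\,1_Q.$$
The sum is over the dyadic cubes of side $h_Q\le1/2$, and the $\xi_Q$ are independent and uniform on $[0,1]$. Thus $0\le U\le c_0$.

**Theorem A.1** *On a smooth bounded domain in $\mathbb R^d$, $d\ge2$, the Dirichlet eigenvalues of $A=-\nu\Delta+U$ satisfy (A2) almost surely.*

PROOF: For large $n$, put $\varepsilon=n^{-6d-38}$. Choose a nonrandom $\Lambda\asymp n^{2/d}$ with $\Lambda\ge\lambda_{n+1}$, and a dyadic $h\asymp\Lambda^{-1/2}$ with $4h^2\Lambda\le\nu$. There are $O(n)$ cubes of side $h$ that meet $\Omega$.

Suppose that $\lambda_{k+1}-\lambda_k\le\varepsilon$ for some $k\le n$. For each such cube, choose an orthonormal basis $f_Q,g_Q$ of $\operatorname{span}(z_k,z_{k+1})$, extended by zero, such that $g_Q$ has mean zero on $Q$. Since $f_Q^2+g_Q^2=z_k^2+z_{k+1}^2$, Poincaré's inequality gives
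$$\sum_Q\int_Q(f_Q^2-g_Q^2)\ge2-4h^2\Lambda/\nu\ge1.$$
So for some $Q$, the following closed event occurs: there are $\lambda\le\Lambda$ and unit vectors $f,g$ in the spectral subspace of $[\lambda,\lambda+\varepsilon]$ with $\int_Q(f^2-g^2)\ge c/n$.

Fix $Q$ and all variables except $s=\xi_Q$. The operator $P(s)=e^{-A/\Lambda}$ is entire in $s$, with $\|P(s)\|\le e^{|s|}$. On the event above, Duhamel's formula gives, for large $n$,
$$(P'g,g)-(P'f,f)=\frac{c_0h}\Lambda e^{-\lambda/\Lambda}\int_Q(f^2-g^2)+O(\varepsilon)\ge2n^{-3}.$$

At each of $n$ Chebyshev points in $[0,1]$, delete the eigenvalues of $P$ below $e^{-n}$, and interpolate the resulting operators. This gives a symmetric polynomial family $\widetilde P(s)$ of degree less than $n$, acting in a fixed space $X$ of dimension $O(n^{2+d/2})$, with
$$\|P-\widetilde P\|+\|P'-\widetilde P'\|=O(e^{-n/2})\quad\text{on }[0,1].$$
The vectors $f$ and $g$ lie within $O(\varepsilon)$ of $X$. Let $z\in X\otimes X$ be the tensor product of their normalized projections, and put $K=\widetilde P\otimes I-I\otimes\widetilde P$. Then
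$$\|Kz\|=O(\varepsilon),\qquad|(K'z,z)|\ge2n^{-3}-O(\varepsilon),\qquad\|K'\|=O(1).$$

The matrix $Z=(I+i\varepsilon^{-1/2}K)^{-1}$ has norm at most one for real $s$. Both $Zz$ and $Z^*z$ equal $z+O(\sqrt\varepsilon)$. Since $Z'=-i\varepsilon^{-1/2}ZK'Z$, the event implies $\|Z'\|\ge\varepsilon^{-1/2}n^{-3}$.

The matrix $Z$ has size $O(n^{4+d})$ and entries of degree $O(n^{5+d})$. By Lemma 3.2, the event has probability $O(n^{16+3d}\sqrt\varepsilon)=O(n^{-3})$. Summing over the cubes gives $O(n^{-2})$. By the Borel–Cantelli lemma, almost surely the first $n$ gaps all exceed $n^{-6d-38}$ for every large $n$. This implies (A2). □
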